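# Bayesian Optimization with Local Acquisition Solvers: How Many Restarts Are Sufficient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) software usually maximizes the acquisition function by local ascent from several random starting points. Existing guarantees for this solver depend on the unknown probability that a start reaches the global maximum. We bound that probability. For every $C^4$ function on a torus, the basin of attraction of the global maximum has volume at least a constant times the square root of the Hessian determinant there. A change of variables extends this to a box. On a smooth Gaussian process (GP) sample in dimension $d$, the mean error of $m$ restarts is then $\tilde{\mathcal O}(m^{-2-4/d})$, and we prove a lower bound of $m^{-2-6/(d-1)-o(1)}$. A uniform random grid of $m$ points has error of order $m^{-1/d}$.

As a result, Thompson sampling with the squared exponential kernel has Bayesian regret $\tilde{\mathcal O}(\sqrt T)$ in every dimension when round $t$ uses $t^{1/4}$ restarts of $t^{1/4}$ gradient steps. No smaller restart exponent works for all $d$, and uniform grids need the exponent $d/2$. We also treat Matérn kernels and fixed objectives. For GP-UCB on a nondegenerate objective, any local maximizer that beats polylogarithmically many random points is sufficient.

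## 1 Introduction

Bayesian optimization searches for the maximum of an expensive function $f$ using noisy evaluations. In round $t$ it fits a GP to the data, forms an acquisition function $\alpha_t$, and ideally evaluates $f$ at

$$x_t\in\operatorname*{argmax}_{x\in\mathcal X}\alpha_t(x).$$

Two standard acquisition functions are an upper confidence bound (GP-UCB; Srinivas et al., 2010) and a posterior sample path (GP-TS; Russo and Van Roy, 2014; Chowdhury and Gopalan, 2017). Both are multimodal, so the maximization is only carried out approximately.

### 1.1 Local Acquisition Maximization

Kim, Liu and Chen (2025) asked what this approximation costs. They showed that taking the best of $t$ uniform random points in round $t$ adds $\tilde{\mathcal O}(T^{(d-1)/d})$ to the regret. They also noted that practitioners favor multi-start local methods, whose accuracy depends on the numbers of starts and iterations. Local methods appear in their experiments, but no accuracy bound is proved for them.

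The obstacle is that a run started very close to the global maximum can still be captured by another local maximum. It is therefore unclear whether local ascent improves the exponent $1/d$ at all. We study the following question.

> How many restarts, and how many steps per restart, does a local solver need to preserve the regret bound of exact acquisition maximization?

### 1.2 Related Works

**Acquisition solvers.** Wilson et al. (2018) and Balandat et al. (2020) develop gradient-based acquisition maximization. The closest analysis is that of Kim and Choi (2020). They bound the one-round loss of $m$ restarts in terms of $(1-\pi_*)^m$, where $\pi_*$ is the probability of reaching the global maximizer. They give no quantitative lower bound on $\pi_*$. Other work replaces the solver by mixed-integer programming (Xie et al., 2024), chooses starts by root finding (Adebiyi et al., 2025), or redesigns the outer algorithm around shrinking domains (Salgia et al., 2021).

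**Multi-start methods.** These go back at least to Rinnooy Kan and Timmer (1987). The guarantees we know of are asymptotic for a fixed function, or take the size of the basin as an input (e.g., Lakshmanan, 2024). Bégout et al. (2026) describe how gradient trajectories align near a minimizer. We need a volume estimate that remains uniform as the optimum degenerates.

**Local BO.** Methods that follow an estimated gradient of $f$ have stationarity and local regret guarantees (von Rohr et al., 2026). In our setting only the inner solver is local, and regret is measured against the global maximum.

| Solver | Worst-case mean error on an RKHS ball | Mean error on a prior draw | Size $m_t$ for $\sqrt T$ Bayesian regret |
|---|---|---|---|
| Uniform grid of $m$ points | $m^{-1/d}$ | $m^{-1/d}$ | $t^{d/2}$ |
| $m$ restarts, upper bound | $m^{-4/d}$ | $m^{-2-4/d}$ | $t^{d/(4d+8)}$ |
| $m$ restarts, lower bound | $m^{-4/(d-1)}$ | $m^{-2-6/(d-1)}$ | $t^{(d-1)/(4d+8)}$ |

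*Table 1: Squared exponential kernel and $d\ge2$, up to subpolynomial factors.*

### 1.3 Our Contributions

- We bound the volume of the global basin by a power of the Hessian determinant (Theorem 2). The inequality assumes only smoothness.
- We determine the worst-case and smoothed error exponents of multi-start gradient ascent on $C^s$ for $2<s\le4$ (Theorem 5). Further smoothness gives almost no improvement (Theorem 6).
- We show that, in every dimension, GP-TS keeps its standard Bayesian regret bound with $o(t)$ acquisition evaluations in round $t$ (Theorem 8). For the squared exponential kernel and $d>4$, no data-independent grid of linear size does so (Theorem 7). To our knowledge, this is the first regret bound for a multi-start solver that makes no assumption about its basins.
- For a fixed objective, we prove a worst-case bound for GP-TS (Theorem 9) and an instance-dependent bound for GP-UCB with an arbitrary local solver (Theorem 10).

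All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem Setup and Notations

Let $\mathcal X=[0,1]^d$ and $f^*=\max_{\mathcal X}f$. Round $t$ reveals $y_t=f(x_t)+\epsilon_t$. Write $r_t=f^*-f(x_t)$ and $R_T=\sum_{t\le T}r_t$, with $T\ge2$. We consider two settings.

- *Bayesian:* $f\sim\mathcal{GP}(0,k)$, and the noise is independent $\mathcal N(0,\tau)$ with $\tau>0$.
- *Frequentist:* $f$ is fixed and has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, where $B\ge1$. The noise is conditionally $R$-sub-Gaussian.

**Assumption 1.** The kernel satisfies $k(x,x)=1$. It is either Matérn with smoothness $\nu>2$, or squared exponential (SE), in which case we put $\nu=\infty$. We fix $s\in(2,4]$ with $s<\nu$.

We handle the box constraint by the trigonometric substitution familiar from MINUIT (James and Roos, 1975):

$$\chi(\theta)=\big(\sin^2(\theta_i/2)\big)_{i\le d},\qquad \bar h=h\circ\chi .$$

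The function $\bar h$ is $2\pi$-periodic on $\mathbb R^d$ and has the same maximum as $h$.

Let $j=\lceil s\rceil-1$. The $C^s$ norm is the maximum of the uniform operator norms of the derivatives of order at most $j$ and the $(s-j)$-Hölder constant of the $j$th derivative. We write $\|h\|_s$ for the larger of the $C^s$ norms of $h$ and $\bar h$.

Constants $c,C>0$ may change from line to line. They may depend on $d,k,s,\tau,B,R$, but not on the round, the horizon or the solver's parameters. The notation $\tilde{\mathcal O}$ hides powers of logarithms.

### 2.2 GP-UCB, GP-TS and Multi-Start Ascent

Let $\mu_{t-1}$ and $\sigma_{t-1}$ be the posterior mean and standard deviation computed with noise variance $\tau$. The maximum information gain $\gamma_T$ is the largest value of $\frac12\log\det(I+\tau^{-1}\mathbf K)$ over kernel matrices $\mathbf K$ of $T$ points. It is $\mathcal O(\log^{d+1}T)$ for the SE kernel and $\tilde{\mathcal O}(T^{d/(2\nu+d)})$ for Matérn kernels (Vakili et al., 2021). Set

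$$\beta_t=B+R\sqrt{2\big(\gamma_{t-1}+2\log(t+1)\big)/\tau}.$$

GP-UCB uses $\alpha_t=\mu_{t-1}+\beta_t\sigma_{t-1}$. GP-TS draws a fresh path $g_t$ of the centered posterior process. It uses $f_t=\mu_{t-1}+g_t$ in the Bayesian setting and $f_t=\mu_{t-1}+\beta_tg_t$ in the frequentist setting. Values and gradients of $f_t$ are jointly Gaussian, so they can be generated on demand by conditioning.

> **Algorithm 1: Multi-start ascent**
>
> **Input:** function $h$, number of restarts $m$, run length $K$, step size $\eta$.
>
> 1. For each of $m$ independent runs, draw $\theta_1$ uniformly from $[-\pi,\pi]^d$ and set $\theta_{n+1}=\theta_n+\eta\nabla\bar h(\theta_n)$ for $1\le n<K$.
> 2. Return the point $\hat x=\chi(\theta_K)$ with the largest value of $h$ among the runs.

The algorithm uses $mK$ function or gradient evaluations. Its error is $\operatorname{err}(h)=\max h-h(\hat x)$. If $\eta\|h\|_s\le1$, then $\bar h(\theta_n)$ is nondecreasing along every run.

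## 3 Error bounds for multi-start ascent

### 3.1 Volume of the global basin

**Theorem 2.** *Let $2<s\le4$ and $\eta\|h\|_s\le1$. Let $\theta^*$ be a global maximizer of $\bar h$, and put $H=-\eta\nabla^2\bar h(\theta^*)$. For every $K\ge1$, a single run satisfies*

$$\mathbb P\Big[\max h-\bar h(\theta_K)\le\eta^{-1}K^{-\frac{s}{s-2}}\Big]\ \ge\ c\,\det\!\big(H+K^{-1}I\big)^{\frac1{s-2}},$$

*where $c>0$ depends only on $d$ and $s$.*

**Remark 3.** Take $s=4$ and let $K\to\infty$. By monotonicity, a run converges to the optimal value with probability at least $c\sqrt{\det H}$. The elementary approach inscribes a ball in the region where $\bar h$ is concave and gives only $\lambda_{\min}(H)^d$. That bound counts one small eigenvalue $d$ times, which leads to exponents of order $1/d$. Theorem 2 counts each eigenvalue once.

### 3.2 Error Bounds

A small amount of randomness in the objective makes small determinants rare.

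**Definition 4.** A random function is *tilted* if it has the form $f^\circ+\sum_{j=1}^d\zeta_j\psi_j$, where:

- $\zeta\sim\mathcal N(0,I_d)$ is independent of $f^\circ$;
- $\mathbb P[\|f^\circ\|_s>u]\le C_0e^{-u^2/C_0}$ for all $u>0$;
- the $\psi_j\in C^s$ are fixed, and $M(x)=(\partial_i\psi_j(x))_{ij}$ is invertible throughout $\mathcal X$.

One example is a fixed function plus a random linear term, in the spirit of smoothed analysis (Spielman and Teng, 2004). Every prior in Assumption 1 is another (Lemma 14).

**Theorem 5.** *Let $2<s\le4$.*

*(a) If $\eta\|h\|_s\le1$, then*

$$\mathbb E\operatorname{err}(h)\le C\eta^{-1}\big(m^{-s/d}+K^{-s/(s-2)}\big).$$

*(b) If $f$ is tilted and $\eta=1/L$ with $L\ge\log(2+mK)$, then*

$$\mathbb E\operatorname{err}(f)\le CL^{C}\big(m^{-(s-2)-s/d}+K^{-s/(s-2)}\big),$$

*where $C$ may also depend on $C_0$ and $\psi$.*

*(c) Both exponents of $m$ are exact. For each $m$ there is an $h$ with $\|h\|_s\le C$ such that, for all $K$ and all $\eta\le c$,*

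$$\mathbb E\operatorname{err}(h)\ge cm^{-s/d},\qquad \mathbb E\operatorname{err}\big(h+\langle\zeta,\cdot\rangle\big)\ge cm^{-(s-2)-s/d}.$$

In part (b), the exponent stays bounded away from zero as $d$ grows. One might expect it to keep improving for $s>4$. The next result shows that it saturates, even for the SE kernel.

**Theorem 6.** *Under Assumption 1, let $d\ge2$ and $\xi>0$. There is $c_\xi>0$ such that, for all $m$, all $K$ and all $\eta\le1$,*

$$\sup_{\|h\|_{\mathcal H_k}\le B}\mathbb E\operatorname{err}(h)\ge c_\xi\,m^{-\frac4{d-1}-\xi},\qquad \mathbb E_{f\sim\mathcal{GP}(0,k)}\operatorname{err}(f)\ge c_\xi\,m^{-2-\frac6{d-1}-\xi}.$$

## 4 Regret bounds under local acquisition maximization

Assumption 1 holds throughout this section. We first record that the grid term of Kim, Liu and Chen (2025) cannot be removed by any choice of acquisition function.

**Theorem 7.** *In the Bayesian setting, suppose that $x_t$ always belongs to a set of $m_t$ points that is independent of $f$. Then $\mathbb ER_T\ge c\sum_{t\le T}m_t^{-2/d}$. If the points are uniformly distributed, then $\mathbb ER_T\ge c\sum_{t\le T}m_t^{-1/d}$.*

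Now let round $t$ use Algorithm 1 with parameters $m_t,K_t,\eta_t$, where $m_t$ and $K_t$ are deterministic and grow at most polynomially.

**Theorem 8.** *Consider GP-TS in the Bayesian setting.*

*(a) With $\eta_t=1/\log(2+m_tK_t)$,*

$$\mathbb ER_T=\tilde{\mathcal O}\Big(\sqrt{T\gamma_T}+\sum_{t\le T}\big(m_t^{-(s-2)-s/d}+K_t^{-s/(s-2)}\big)\Big).$$

*(b) For the SE kernel or $\nu>4$, the schedule $m_t=\lceil t^{d/(4d+8)}\rceil$, $K_t=\lceil t^{1/4}\rceil$ gives $\mathbb ER_T=\tilde{\mathcal O}(\sqrt{T\gamma_T})$ with $\mathcal O(\sqrt t)$ evaluations in round $t$.*

*(c) For $2<\nu\le4$, the schedule $m_t=\lceil t^{d/(2\nu+d)}\rceil$, $K_t=\lceil t^{\nu/(2\nu+d)}\rceil$ gives $\mathbb ER_T=\tilde{\mathcal O}(T^{(\nu+d)/(2\nu+d)})$ with $o(t)$ evaluations in round $t$.*

*(d) For the SE kernel and $d\ge2$, suppose that $m_t=\mathcal O(t^a)$ with $a<(d-1)/(4d+8)$. Then $\mathbb ER_T=\Omega(T^{1/2+\xi})$ for some $\xi>0$, for any deterministic $K_t$ and $\eta_t\le1$.*

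The next two results are in the frequentist setting used by Kim, Liu and Chen (2025).

**Theorem 9.** *Frequentist GP-TS with $\eta_t=1/(\beta_t\log(t+2))$ satisfies, uniformly over $\|f\|_{\mathcal H_k}\le B$,*

$$\mathbb ER_T=\tilde{\mathcal O}\Big(\gamma_T\sqrt T+\sqrt{\gamma_T}\sum_{t\le T}\big(m_t^{-s/d}+K_t^{-s/(s-2)}\big)\Big).$$

For the SE kernel, split a budget of order $t$ as $m_t=\lceil t^{d/(d+2)}\rceil$ and $K_t=\lceil t^{2/(d+2)}\rceil$. The regret is then $\tilde{\mathcal O}(\sqrt T+T^{1-4/(d+2)})$, compared with $\tilde{\mathcal O}(\sqrt T+T^{1-1/d})$ for the random grid.

GP-UCB needs a different argument, because the higher derivatives of $\sigma_{t-1}$ need not stay bounded. Call $f$ *nondegenerate* if $\nabla^2\bar f$ is invertible at every global maximizer of $\bar f$.

**Theorem 10.** *In the frequentist setting, let $f$ be nondegenerate and let $\alpha_t$ be the UCB acquisition function. Suppose that $x_t=\chi(\theta_t)$ satisfies:*

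1. *$\alpha_t(x_t)$ is at least the largest value of $\alpha_t$ on $\lceil\log^2(t+1)\rceil$ fresh independent uniform points;*
2. *$|\nabla\bar\alpha_t(\theta_t)|\le t^{-1/4}$ and $\nabla^2\bar\alpha_t(\theta_t)\preceq I$.*

*Then $\mathbb ER_T=\tilde{\mathcal O}(\gamma_T^{5/2}\sqrt T)$, with a constant depending on $f$. For the SE kernel this is $\tilde{\mathcal O}(\sqrt T)$ in every dimension.*

**Remark 11.** Every local maximizer of $\alpha_t$ on $\mathcal X$ satisfies condition 2. The theorem therefore covers any monotone solver that starts at the best random point and reaches a local maximum. Nondegeneracy is generic: by Lemma 16 it holds for almost every tilt of any $f\in\mathcal H_k$. For Matérn kernels the bound is sublinear only when $\nu>2d$.

## 5 Conclusion

Under a GP prior, local ascent removes the dimension from the exponent of the acquisition budget, whereas data-independent grids cannot. The reason is that the volume of the global basin is controlled by a determinant, and this determinant is rarely small.

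These results concern exponents. The constants depend on $d$ and may be large, so there is no conflict with the good short-horizon performance of random grids observed by Kim, Liu and Chen (2025). For GP priors, the gap between $d$ and $d-1$ in Table 1 remains open. Our GP-TS bounds are for Algorithm 1, and we do not know whether they extend to projected or quasi-Newton iterations.

## Appendix A: Proofs of Theoretical Statements

Put $p=1/(s-2)$, so that $p\ge1/2$ and $ps=2p+1$. We use the area inequality

$$\operatorname{vol}\Psi(E)\le\int_E|\det D\Psi|$$

for $C^1$ maps $\Psi$ between subsets of $\mathbb R^d$. Notation introduced within a proof is local to it.

### A.1 Key Lemmas

The first two lemmas collect known facts.

**Lemma 12** (Da Costa et al., 2023; Bogachev, 1998). *Under Assumption 1, prior paths lie in $C^s$, and $\mathbb P[\|f\|_s>u]\le Ce^{-cu^2}$. By Anderson's inequality, every centered posterior process satisfies the same tail bound. Moreover, $\|h\|_s\le C\|h\|_{\mathcal H_k}$, and the support of the prior in $C^2(\mathcal X)$ is the closure of $\mathcal H_k$.*

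Let $\phi(x)=k(x,\cdot)$. Since $\nu>2$, this is a $C^2$ map into $\mathcal H_k$. Put

$$V_t=I+\tau^{-1}\sum_{i<t}\phi(x_i)\otimes\phi(x_i).$$

Then $\sigma_{t-1}(x)=\|V_t^{-1/2}\phi(x)\|$. In particular, $\sigma_{t-1}$ takes values in $(0,1]$ and is $C$-Lipschitz.

**Lemma 13** (Srinivas et al., 2010; Abbasi-Yadkori, 2012; Whitehouse et al., 2023). *Every query sequence satisfies $\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C\gamma_T$. In the frequentist setting, the event*

$$E_t=\big\{\|V_t^{1/2}(f-\mu_{t-1})\|_{\mathcal H_k}\le\beta_t\big\}$$

*has probability at least $1-(t+1)^{-2}$.*

On $E_t$ we have $|f-\mu_{t-1}|\le\beta_t\sigma_{t-1}$ and $\|\mu_{t-1}\|_{\mathcal H_k}\le2\beta_t$.

**Lemma 14.** *The space $\mathcal H_k$ is dense in $C^2(\mathcal X)$, and the prior gives positive mass to every $C^2$ ball. The prior is tilted, with $\psi_j\in\mathcal H_k$.*

*Proof.* The spectral density of $k$ is positive and continuous. Hence $\mathcal H_k$ contains every function with a smooth, compactly supported Fourier transform. Let $\varphi$ be such a function with $\varphi(0)=1$. For a polynomial $P$, the function $P(x)\varphi(x/\varrho)$ is of the same type, and it tends to $P$ in $C^2(\mathcal X)$ as $\varrho\to\infty$. This proves density, and Lemma 12 gives full support.

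Choose $\psi_j\in\mathcal H_k$ so close to the coordinate functions that $M$ is invertible. Orthonormalizing them multiplies $M$ by a constant invertible matrix. Complete them to an orthonormal basis of $\mathcal H_k$, and separate the first $d$ terms of the corresponding Gaussian series for $f$. The tail bound on $f^\circ$ follows from Lemma 12. ∎

**Lemma 15.** *Let $g$ be the centered posterior process in round $t$. Put $q_t=\sqrt{(4d+2)\log(2t)}$ and*

$$\Xi(g)=\sup_x\big(|g(x)|-q_t\sigma_{t-1}(x)\big)_+ .$$

*Conditionally on the history, $\mathbb E\,\Xi(g)\le C/t$.*

*Proof.* Take a $t^{-2}$-net with at most $Ct^{2d}$ points. Each net point contributes at most $e^{-q_t^2/2}\le t^{-2d-1}$ in expectation. Passing from the net to $\mathcal X$ adds at most $Ct^{-2}(\|g\|_s+q_t)$. Now apply Lemma 12. ∎

The next lemma is a form of the Kac–Rice argument (Azaïs and Wschebor, 2009).

**Lemma 16.** *Let $f$ be tilted, $L\ge1$ and $0<v\le1$. The probability that $\|f\|_s\le L$ and that some global maximizer $\theta^*$ satisfies $\det(-\nabla^2\bar f(\theta^*)/L)\le v$ is at most*

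$$CL^dv\,\big(1+\log(1/v)\big)^d .$$

*Proof.* Condition on $f^\circ$. Fix one of the $3^d$ relatively open faces of $\mathcal X$, and let $S$ be its set of free coordinates. At a maximizer $x=\chi(\theta^*)$ in this face, $\nabla f(x)=(0_S,y)$ for some $y\in\mathbb R^{S^c}$. The chain rule gives

$$\det\big(-\nabla^2\bar f(\theta^*)\big)=|\det\nabla_S^2f(x)|\prod_{i\in S}x_i(1-x_i)\prod_{i\notin S}\frac{|y_i|}2, \tag{1}$$

where an empty determinant equals one.

For $x$ in the face, the unique value of $\zeta$ that makes $\nabla f(x)=(0_S,y)$ is

$$Z(x,y)=M(x)^{-1}\big((0_S,y)-\nabla f^\circ(x)\big).$$

Differentiation gives $M\,dZ=(0_S,dy)-\nabla^2f(x)\,dx$, where $f$ is taken with $\zeta=Z(x,y)$. The right side is block triangular in $(dx_S,dy)$, so

$$|\det DZ(x,y)|\le C\,|\det\nabla_S^2f(x)|. \tag{2}$$

The relevant values of $\zeta$ lie in $Z(E)$. Here $E$ is the set of $(x,y)$ for which $|y_i|\le L$, $|\det\nabla^2_Sf(x)|\le L^{|S|}$, and the right side of (1) is at most $L^dv$. Substitute $u_i=2\min(x_i,1-x_i)$ for $i\in S$ and $u_i=|y_i|/L$ otherwise. For any $\xi\in(0,1]$, the area inequality gives

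$$\operatorname{vol}Z(E)\le CL^d\int_{[0,1]^d}\min\Big(1,\frac v{u_1\cdots u_d}\Big)\,du\le CL^dv^{1-\xi}\xi^{-d}.$$

Take $\xi=1/(1+\log(1/v))$. Since $\zeta$ has bounded density, summing over the faces completes the proof. ∎

### A.2 Proof of Theorem 2

We prescribe each eigencoordinate of a trajectory at its own relaxation time, and solve this boundary value problem by a Lyapunov–Perron fixed point. We then show that the map from the initial point to the prescribed values has bounded Jacobian. The argument is related to the volume lemma of Bowen and Ruelle (1975), but it requires no spectral gap. The use of nonnegativity to control cubic terms comes from Fefferman and Phong (1978).

Let $g(z)=\eta\,(\max h-\bar h(\theta^*+z))\ge0$. A run becomes

$$z_{n+1}=(I-H)z_n-N(z_n),\qquad N(z)=\nabla g(z)-Hz.$$

Rotate coordinates so that $H=\operatorname{diag}(\lambda_i)$ with $0\le\lambda_i\le1$. Put $a=\min(1,s-2)$. All constants in this proof depend only on $d$ and $s$.

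**Step 1: rescaling.** For $n\ge1$, define $A_n=I+nH$ and

$$|z|_n=n^p|A_n^{1/2}z|,\qquad G_n(u)=n^{2p+1}g\big(n^{-p}A_n^{-1/2}u\big).$$

Then $G_n\ge0$, $G_n(0)=0$, $\nabla G_n(0)=0$ and $\nabla^2G_n(0)=nHA_n^{-1}\preceq I$. Since $ps=2p+1$ and $\|A_n^{-1/2}\|\le1$, the derivative of $G_n$ of order $\lceil s\rceil-1$ has Hölder constant at most one.

If $s>3$, Taylor's formula at $\pm e$, for a unit vector $e$, gives

$$0\le G_n(\pm e)\le\tfrac12\pm\tfrac16D^3G_n(0)[e,e,e]+\tfrac16 .$$

By polarization, $\|D^3G_n(0)\|\le C$, so $D^3G_n$ is bounded on the unit ball. Thus, for every $s\in(2,4]$,

$$\|\nabla^2G_n(u)-\nabla^2G_n(0)\|\le C|u|^a\qquad(|u|\le1).$$

Integrating and undoing the scaling, we find that $|z|_n\le1$ implies

$$g(z)\le C|z|_n^2\,n^{-ps}, \tag{3}$$

$$|A_n^{-1/2}N(z)|\le C|z|_n^{1+a}\,n^{-p-1}, \tag{4}$$

$$\nabla^2g(z)\succeq H-C|z|_n^a\,(H+I/n). \tag{5}$$

**Step 2: an envelope.** Let $n_i=\min(K,\lfloor1/\lambda_i\rfloor)\ge1$, with $n_i=K$ if $\lambda_i=0$. Define

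$$\omega_n=\max_i\,\min\Big(\frac n{n_i},\frac{n_i}n\Big)^{1/4},\qquad b_i(n)=\omega_n\,n^{-p}(1+\lambda_in)^{-1/2}.$$

We have $\omega_n\le1$, $\omega_{n_i}=1$ and $\omega_j\le\omega_n\max(j/n,n/j)^{1/4}$. Since $p\ge1/2$,

$$b_i(j)\le b_i(n)(n/j)^{1/4}\ \text{ for }j\ge n,\qquad b_i(j)\le b_i(n)(n/j)^{p+1}\ \text{ for }j\le n. \tag{6}$$

Bounding the maximum over $i$ by a sum also gives

$$\sum_{n\ge1}\omega_n^a/n\le C. \tag{7}$$

For a small constant $\rho$, call a sequence $(z_n)_{n\le K}$ *admissible* if $|z_{n,i}|\le\rho\,b_i(n)$ for all $n$ and $i$. Such a sequence has $|z_n|_n\le\sqrt d\,\rho\,\omega_n\le1$. By (4),

$$|N_i(z_n)|\le\varepsilon\,(\lambda_i+1/n)\,b_i(n),\qquad\text{where }\varepsilon=C\rho^{1+a}. \tag{8}$$

**Step 3: the boundary value problem.** Fix a point $w$ in the box

$$\mathcal B=\prod_i\big[-\varepsilon b_i(n_i),\ \varepsilon b_i(n_i)\big].$$

Given an admissible $z$, define $y$ by

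$$y_{n_i,i}=w_i,\qquad y_{n+1,i}=(1-\lambda_i)y_{n,i}-N_i(z_n)\quad(1\le n<K).$$

This determines $y$, because $n_i=1$ whenever $\lambda_i=1$. We claim that $|y_{n,i}|\le C\varepsilon b_i(n)$.

For $n\le n_i$, solve backward. We have $(1-\lambda_i)^{-l}\le e$ for $1\le l<n_i$, and $\lambda_i\le1/j$ for $j\le n_i$. By (6) and (8),

$$|y_{n,i}|\le e\,\varepsilon b_i(n)\Big(1+\sum_{j\ge n}\frac2j\Big(\frac nj\Big)^{1/4}\Big)\le C\varepsilon b_i(n).$$

For $n>n_i$, solve forward. In this case $n_i=\lfloor1/\lambda_i\rfloor$, so every $j\in[n_i,n]$ satisfies $1/j\le2\lambda_i$ and $n/j\le1+2\lambda_i(n-j)$. By (6) and (8),

$$|y_{n,i}|\le\varepsilon b_i(n)\Big(\sup_{l\ge0}e^{-\lambda_il}(1+2\lambda_il)^{p+1}+3\lambda_i\sum_{l\ge1}e^{-\lambda_i(l-1)}(1+2\lambda_il)^{p+1}\Big).$$

The expression in parentheses is bounded uniformly over $\lambda_i\in(0,1]$, which proves the claim.

Since $\varepsilon=C\rho^{1+a}$, the sequence $y$ is admissible when $\rho$ is small. The map $z\mapsto y$ is then a continuous self-map of a compact convex subset of $\mathbb R^{dK}$. By Brouwer's theorem it has a fixed point. Hence, for every $w\in\mathcal B$, there is an admissible gradient trajectory with $z_{n_i,i}=w_i$ for all $i$.

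**Step 4: volume.** Let $\mathcal G$ be the compact set of initial points whose trajectories are admissible. Consider the $C^1$ map $\Psi(z_1)=(z_{n_i,i})_{i\le d}$. Step 3 shows that $\Psi(\mathcal G)\supseteq\mathcal B$.

For small $\rho$, inequality (5) gives $-(\omega_n^a/n)I\preceq\nabla^2g(z_n)\preceq I$ along admissible trajectories. By (7),

$$\Big\|\frac{\partial z_n}{\partial z_1}\Big\|\le\prod_{j<n}\big(1+\omega_j^a/j\big)\le C\qquad\text{on }\mathcal G.$$

Every row of $D\Psi$ therefore has norm at most $C$ on $\mathcal G$. Also $b_i(n_i)\ge n_i^{-p}/\sqrt2$ and $1/n_i\ge\max(\lambda_i,1/K)$. The area inequality gives

$$\operatorname{vol}\mathcal G\ge c\operatorname{vol}\mathcal B\ge c\prod_i(\lambda_i+1/K)^p.$$

The set $\mathcal G$ lies in the unit ball, so it embeds in the torus. Finally, for small $\rho$, inequality (3) gives $g(z_K)\le K^{-ps}$ for every start in $\mathcal G$. ∎

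### A.3 Proof of Theorem 5

**(a)** For $n\le K$, Theorem 2, monotonicity and independence of the runs give

$$\mathbb P\big[\eta\operatorname{err}(h)>n^{-ps}\big]\le\exp\big(-cm\det(H+I/n)^p\big). \tag{9}$$

For $K^{-ps}\le u\le1$, choose $n=\lceil u^{-1/(ps)}\rceil$ and use $H\succeq0$. This yields $\mathbb P[\eta\operatorname{err}(h)>u]\le\exp(-cmu^{d/s})$. Since $\eta\operatorname{err}(h)\le2$, integration over $u$ proves (a).

**(b)** Note that $(s-2)+s/d\le6$. Put $v=(AL/m)^{s-2}$, with $A$ a large constant. If $v>1$, then $m<AL$, and the claim follows from $\mathbb E\operatorname{err}(f)\le2\mathbb E\|f\|_s$. Otherwise, split according to $f$.

- The event $\|f\|_s>L$ contributes at most $Ce^{-cL^2}\le Cm^{-6}$.
- Suppose that $\|f\|_s\le L$ and $\det H>v$. By (9) with $n=K$, the conditional mean error is at most $LK^{-ps}+2Le^{-cAL}\le LK^{-ps}+2Lm^{-6}$.
- The event that $\|f\|_s\le L$ and $\det H\le v$ has probability at most $CL^Cm^{-(s-2)}$ by Lemma 16. By (a), the conditional mean error on it is at most $CL(m^{-s/d}+K^{-ps})$.

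Adding the three contributions proves (b).

**(c)** Write $u_i=x_i-\frac12$. For small $r$, let $\lambda=r^{s-2}/10$ and

$$h(x)=\sum_i\Big(r^s\cos(u_i/r)-\frac\lambda2u_i^2\Big).$$

Then $\|h\|_s\le C$. Consider the event that each $\zeta_i/\lambda$ lies in $[-\frac14,\frac14]$ and within $r$ of some $a_i\in2\pi r\mathbb Z$. It contains $\zeta=0$ and has probability at least $c\lambda^d$.

Up to a constant, the $i$th summand of the tilted function is

$$r^s\cos(u_i/r)-\tfrac\lambda2(u_i-\zeta_i/\lambda)^2 .$$

On the event, its derivative changes sign on each side of $a_i$, at a distance between $\pi r/2$ and $3\pi r/2$. For $\eta\le c$, the update of each angle is a nondecreasing map that fixes $0$, $\pm\pi$ and all critical points. A run that starts with $|u_i-a_i|>3\pi r/2$ therefore keeps $|u_i-a_i|>\pi r/2$ forever.

At such points, either the cosine is nonpositive or $|u_i-\zeta_i/\lambda|\ge3.7r$. The summand is thus at most $0.32r^s$, while at $a_i$ it is at least $0.95r^s$. Hence a run has error at least $r^s/2$ unless its start lies in a set of probability $Cr^d$.

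With $r=cm^{-1/d}$, all $m$ runs fail with probability at least $1/2$. The two mean errors are therefore at least $cr^s$ and $c\lambda^dr^s$. ∎

### A.4 Proof of Theorem 6

We construct a trap near a corner of $\mathcal X$ that is stable under $C^2$ perturbations.

**The hard family.** Fix $A>70d$ and put $\kappa=70/A$, $Y=Ax_1$ and $U=\sum_{j\ge2}x_j$. For $0\le\delta\le1$, let

$$g_\delta=\tfrac12Y^2+20YU+\tfrac12U^2-\delta(5Y+4U).$$

For $\delta>0$, let $\mathcal U_\delta$ be the set of $g\in C^2(\mathcal X)$ with

$$|\nabla g(0)-\nabla g_\delta(0)|\le\delta/100,\qquad\sup_{\mathcal X}\|\nabla^2g-\nabla^2g_\delta\|\le1/100 .$$

Every such $g$ satisfies

$$|\nabla g-\nabla g_\delta|\le\frac{\delta+Y+U}{100},\qquad|g-g(0)-g_\delta|\le\frac{\delta(Y+U)+Y^2+U^2}{100}. \tag{10}$$

We run Algorithm 1 on $h=-ag$. The constant $a=a(A,d)>0$ is chosen so that $a|\nabla g|\le1/4$ for all these $g$.

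**An invariant set.** By symmetry, assume that $\theta\in(0,\pi)^d$. One step sends $\theta_i$ to $\theta_i-\frac12\eta a\,\partial_ig\,\sin\theta_i$, which stays in $(0,\pi)$. Along this step, the sine stays between $\frac12$ and $\frac32$ times its initial value.

Put $w_i=\tan^2(\theta_i/2)=x_i/(1-x_i)$. Since $d\log w_i/d\theta_i=2/\sin\theta_i$,

$$\log w_i^+-\log w_i=-\eta a\,c_i\,\partial_ig\qquad\text{for some }c_i\in[2/3,2]. \tag{11}$$

Let $W=\sum_{j\ge2}w_j$, so that $W/(1+W)\le U\le W$. Define

$$\mathcal T=\Big\{W\ge\delta\ \text{ and }\ W\ge2\delta\,(20Aw_1/\delta)^\kappa\Big\}.$$

On $\mathcal T$ we have $U\ge\delta/2$. By (10), for $j\ge2$,

$$\partial_1g\ge0.9A(Y+U),\qquad\partial_jg\le21Y+1.01U-3.9\delta. \tag{12}$$

By (11), one step decreases $\log W$ by at most $42\eta a(Y+U)$ and decreases $\kappa\log w_1$ by at least that amount. So the second inequality defining $\mathcal T$ is preserved.

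For the first inequality, there are two cases. If $W\ge2\delta$, then $W^+\ge e^{-1/2}W\ge\delta$. If $W<2\delta$, the second inequality forces $Y\le Aw_1<\delta/20$, and also $U<2\delta$. Then (12) gives $\partial_jg<0$ for all $j\ge2$, so $W$ increases. Thus $\mathcal T$ is invariant.

**The error in the trap.** On $\mathcal T$ we have $20YU\ge10\delta Y$, so (10) gives

$$g-g(0)\ge0.49U^2-4.01\delta U\ge-9\delta^2 .$$

At the feasible point $Y=5\delta$, $U=0$, we have $g-g(0)\le-12\delta^2$. Every run started in $\mathcal T$ therefore has error at least $3a\delta^2$.

**The probability of avoiding the trap.** Initially the $w_i$ are independent, and $\mathbb P[w_i\le u]\le\sqrt u$. Also $\mathbb Ew_1^{\kappa(d-1)/2}<\infty$, because $\kappa(d-1)<1$. Outside $\mathcal T$, every $w_j$ with $j\ge2$ is at most $2\delta\max\{1,(20Aw_1/\delta)^\kappa\}$. Conditioning on $w_1$, we get

$$\mathbb P[\text{start}\notin\mathcal T]\le C_A\,\delta^{(1-\kappa)(d-1)/2}.$$

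Take $\delta=c_Am^{-2/((1-\kappa)(d-1))}$ with $c_A$ small. Then all runs are trapped with probability at least $1/2$. Hence $\mathbb E\operatorname{err}(h)\ge a\delta^2$ for every $h\in-a\,\mathcal U_\delta$.

**Realizing the family.** Take $\psi$ and $M$ from Lemma 14. Let $h_0$ lie in a small fixed $C^2$ ball around $-ag_0$, and note that $\nabla g_0(0)=0$. For any vector $v$ with $|v+a\nabla g_\delta(0)|\le a\delta/100$, put

$$z=M(0)^{-1}\big(v-\nabla h_0(0)\big).$$

The function $h_0+z\cdot\psi$ has gradient $v$ at the origin. If the ball and $\delta$ are small, then $z$ is small, and so $h_0+z\cdot\psi\in-a\,\mathcal U_\delta$. These vectors $z$ fill a set of volume at least $c_A\delta^d$.

By density we may take $h_0\in\mathcal H_k$. This gives hard functions whose RKHS norms are bounded independently of $\delta$. Scaling them down to norm at most $B$ only decreases $a$. The worst-case error is thus at least $c_A\delta^2$.

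For the prior, full support and Fubini's theorem give a fixed $\zeta_0$ such that $h_0=f^\circ+\zeta_0\cdot\psi$ lies in the ball with positive probability. Given such an $f^\circ$, the vector $\zeta-\zeta_0$ lies in the required set with probability at least $c_A\delta^d$. The mean error is thus at least $c_A\delta^{d+2}$.

Taking $A$ large makes $\kappa$ arbitrarily small and proves both bounds. ∎

### A.5 Bayesian Regret

**Proof of Theorem 7.** Consider uniform points first. By Lemma 14, with positive probability $\partial_if\le-1$ throughout $\mathcal X$ for every $i$. On this event, $f^*-f(x)\ge|x|$. With probability at least $1/2$, all $m_t$ points lie at distance at least $cm_t^{-1/d}$ from the origin. Hence $\mathbb Er_t\ge cm_t^{-1/d}$.

For general points, let $\mathcal E$ be the event that $-3I\preceq\nabla^2f\preceq-I$ on $\mathcal X$ and that the maximizer $x^*$ is interior. It has positive probability by Lemma 14. Inequality (2) with $S=\{1,\dots,d\}$ and the area inequality give

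$$\mathbb P[\mathcal E,\ x^*\in O]\le C\operatorname{vol}O\qquad\text{for every Borel set }O.$$

Condition on the grid, and let $O$ be its $cm_t^{-1/d}$-neighborhood. For small $c$, the event $\mathcal E\cap\{x^*\notin O\}$ has probability at least $\mathbb P[\mathcal E]/2$. On it, $r_t\ge\frac12|x_t-x^*|^2\ge cm_t^{-2/d}$. ∎

**Proof of Theorem 8.** We use the decomposition of Russo and Van Roy (2014). The marginal law of $f_t$ is the prior, so

$$\mathbb Er_t=\mathbb E[\max f_t-f_t(x_t)]+\mathbb E[f_t(x_t)-f(x_t)].$$

The solver sees only $f_t$ and independent randomness. The first term is therefore its mean error $e_t$ on a prior draw. For the second term,

$$|f_t(x_t)-f(x_t)|\le2q_t\sigma_{t-1}(x_t)+\Xi(f_t-\mu_{t-1})+\Xi(f-\mu_{t-1}).$$

Lemmas 13 and 15 and the Cauchy–Schwarz inequality give the two-sided estimate

$$\Big|\mathbb ER_T-\sum_{t\le T}e_t\Big|\le C\sqrt{T\gamma_T\log T}. \tag{13}$$

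Part (a) follows from Theorem 5(b). For (b), take $s=4$, so that both solver terms are at most $t^{-1/2}$. For (c), take $s<\nu$ with $d(s-2)+s\ge\nu$, so that both terms are at most $t^{-\nu/(2\nu+d)}$.

For (d), the hypothesis says that $a\,(2+\frac6{d-1})<\frac12$. Theorem 6 then gives $e_t\ge ct^{-1/2+\xi}$ for some $\xi>0$. The right side of (13) is $\tilde{\mathcal O}(\sqrt T)$, which proves the claim. ∎

### A.6 Frequentist GP-TS

**Proof of Theorem 9.** We use the constant probability of optimism, as in Abeille and Lazaric (2017) and Chowdhury and Gopalan (2017). The rounds in which $E_t$ fails contribute $\mathcal O(1)$ in expectation. Condition on a history in $E_t$, and write $\mathbb E_t$ for the conditional expectation.

Put $b=\beta_t(1+q_t)$ and $\Xi=\Xi(g_t)$, so that $|f_t-f|\le b\sigma_{t-1}+\beta_t\Xi$ on $\mathcal X$. Define

$$\ell=\max_x\big(f(x)-b\sigma_{t-1}(x)\big),\qquad W=2b\sigma_{t-1}(x_t)+\beta_t\Xi+\operatorname{err}(f_t).$$

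The number $\ell$ is determined by the history. Since $\max f_t=f_t(x_t)+\operatorname{err}(f_t)$,

$$\ell-W\le\max f_t\le\min\{\ell,f(x_t)\}+W.$$

In particular, $f(x_t)\ge\ell-2W$.

Let $x^*$ maximize $f$. With conditional probability at least $1/7$, we have $g_t(x^*)\ge\sigma_{t-1}(x^*)$. In that case $\max f_t\ge f^*$, and so $W\ge f^*-\ell$. Markov's inequality gives $f^*-\ell\le7\,\mathbb E_tW$. Therefore $\mathbb E_tr_t\le9\,\mathbb E_tW$.

On $E_t$ we have $\|f_t\|_s\le\beta_t(C+\|g_t\|_s)$. Apply Theorem 5(a) when $\eta_t\|f_t\|_s\le1$, and the tail bound of Lemma 12 otherwise. This gives

$$\mathbb E_t\operatorname{err}(f_t)\le C\beta_t\log(t+2)\big(m_t^{-s/d}+K_t^{-ps}\big)+C\beta_tt^{-2}.$$

Sum over $t$, using Lemmas 13 and 15 and $\beta_T=\tilde{\mathcal O}(\sqrt{\gamma_T})$. ∎

### A.7 GP-UCB with a Local Solver

**Proof of Theorem 10.** Constants may now depend on $f$. Let $\Delta=f^*-\bar f$. By nondegeneracy and compactness, there are $\kappa,\Delta_0>0$ such that

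$$\Delta\le\kappa|\nabla\Delta|^2\qquad\text{wherever }\Delta\le\Delta_0. \tag{14}$$

We first approximate $\Delta$ within the RKHS. For $\varrho=C\log(T+1)$, put

$$u(x)=\frac{\int_{[-\varrho,\varrho]^d}k(x,y)\,dy}{\int_{\mathbb R^d}k(0,y)\,dy}.$$

The kernel is nonnegative, and both it and its gradient decay at least exponentially. Hence $\|u\|_{\mathcal H_k}^2\le C\varrho^d$ and $\|u-1\|_{C^1(\mathcal X)}\le1/T$. The function $h=f^*u-f$ therefore satisfies $\|\bar h-\Delta\|_{C^1}\le C/T$. For every $t\le T$,

$$\|V_t^{1/2}h\|^2=\|h\|_{\mathcal H_k}^2+\tau^{-1}\sum_{i<t}h(x_i)^2\le CQ,\qquad Q:=\log^d(T+1)+\sum_{i\le T}r_i^2 .$$

Call round $t$ *good* if $E_t$ holds and one of its random points has $f\ge f^*-\Delta_0/2$. The number $N$ of other rounds satisfies

$$\mathbb EN\le\sum_t\Big((t+1)^{-2}+e^{-c\log^2(t+1)}\Big)\le C.$$

Fix a good round $t\le T$, and abbreviate $\beta=\beta_t\ge1$ and $\sigma=\sigma_{t-1}(x_t)$. We claim that, for a large constant $C_1$,

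$$r_t\le C_1\big(t^{-1/2}+\beta^2\sigma+(\beta^2Q)^{1/3}\sigma\big). \tag{15}$$

Suppose that (15) fails. Condition 1 and $E_t$ give $r_t\le\Delta_0/2+2\beta\sigma$. Since $r_t\ge4\beta\sigma$, it follows that $r_t\le\Delta_0$. By (14),

$$G:=|\nabla\Delta(\theta_t)|\ge\sqrt{r_t/\kappa}.$$

From now on, regard all functions as functions of $\theta$. Primes denote derivatives at $\theta_t$ in the unit direction of $\nabla\Delta(\theta_t)$. Since $r_t>C_1T^{-1/2}$, for large $C_1$ we have $\bar h\ge r_t/2$ and $|\bar h'|\le2G$ at $\theta_t$.

*The second-order condition.* Let $\Phi=V_t^{-1/2}\phi\circ\chi$. At $\theta_t$, write $\Phi=\sigma e$ and $\Phi'=\sigma'e+v$, where $\|e\|=1$ and $v\perp e$. Differentiating $\sigma^2=\|\Phi\|^2$ twice gives

$$\sigma''=\|v\|^2/\sigma+\langle e,\Phi''\rangle .$$

We have $\|\Phi''\|\le C$ and $|\mu_{t-1}''|\le C\beta$. Condition 2 states that $\mu_{t-1}''+\beta\sigma''\le1$. Hence $\|v\|^2\le C\sigma$.

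*The slope of $\sigma$.* Put $w=V_t^{1/2}h$, so that $\bar h=\langle w,\Phi\rangle$. Then $\bar h'=\sigma'\bar h/\sigma+\langle w,v\rangle$, and so

$$|\sigma'|\le\frac{2\sigma}{r_t}\big(2G+C\sqrt{Q\sigma}\big).$$

*The first-order condition.* Condition 2 gives $|\mu_{t-1}'|\le t^{-1/4}+\beta|\sigma'|$. The event $E_t$ gives $|\bar f'-\mu_{t-1}'|\le\beta\|\Phi'\|$. Combining these with the preceding bounds,

$$G\le t^{-1/4}+C\beta\sqrt\sigma+\frac{8\beta\sigma}{r_t}\,G+\frac{C\beta\sqrt Q\,\sigma^{3/2}}{r_t}.$$

For large $C_1$, the coefficient of $G$ on the right is at most $1/2$. Consequently,

$$r_t\le\kappa G^2\le C\Big(t^{-1/2}+\beta^2\sigma+\frac{\beta^2Q\sigma^3}{r_t^2}\Big)\le C\big(2C_1^{-1}+C_1^{-3}\big)r_t,$$

where $C$ does not depend on $C_1$. This is impossible for large $C_1$, so (15) holds.

Square (15), sum over the good rounds, and use $r_t\le2B$ in the others. Lemma 13 gives

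$$Q\le C\Big(N+\log^d(T+1)+\beta_T^4\gamma_T+\beta_T^{4/3}\gamma_T\,Q^{2/3}\Big).$$

By Young's inequality, the last term is at most $Q/2+C\beta_T^4\gamma_T^3$. Thus $\mathbb EQ=\tilde{\mathcal O}(\gamma_T^5)$, and

$$\mathbb ER_T\le\sqrt{T\,\mathbb EQ}=\tilde{\mathcal O}\big(\gamma_T^{5/2}\sqrt T\big).\qquad∎$$
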